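\documentclass[reprint,amsmath,amssymb,aps,floatfix]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{bm}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{leftmargin=*}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Extent of the coexistence curve in time-optimal synchronisation to a limit cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bounded force can bring a Liénard oscillator to its limit cycle in a finite time, and for some states inside the cycle the fastest protocol is not unique. Here, we ask how far this set of states, the coexistence curve, extends. We consider analytic oscillators with a hyperbolic cycle and a hyperbolic repelling rest state. We prove that the curve reaches the cycle when the force bound $K$ exceeds half the restoring force at the cycle's extreme points, and stays away from it below that value. As $K\to0$, its size is of order $K$ if the rest state is a focus, but much larger if it is a node. For the van der Pol oscillator with damping coefficient $\mu$, the size is of order $K$ for $\mu<2$, $K\ln^4K$ for $\mu=2$, and $K^\nu$ for $\mu>2$, with $\nu=(\mu-\sqrt{\mu^2-4})/(\mu+3\sqrt{\mu^2-4})$. In the last two cases, the matching lower bound is proved away from finitely many geometric sequences of values of $K$, and states with at least three optimal protocols appear in infinitely many windows of $K$.
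\end{abstract}

\maketitle

\section{Introduction}

A self-sustained oscillator that is left alone approaches its limit cycle without ever reaching it~\cite{strogatz}. An external force removes this delay. Shortcuts to the van der Pol cycle were designed in Ref.~\cite{impens}, and their energetic cost was minimised in Ref.~\cite{work}.

Ríos-Monje, Plata, Guéry-Odelin and Prados~\cite{source} then sought the fastest connection for Liénard oscillators under the constraint $|F(t)|\le K$. Using Pontryagin's Maximum Principle (PMP), they showed that the optimal force is bang-bang, and they computed the optimal trajectories by rewinding them from the cycle. Inside the cycle, they found numerically a \emph{coexistence curve}, on which different protocols tie. This is the set where an arbitrarily small change of the initial state may change by a finite amount the phase at which the oscillation starts.

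In control theory, such sets belong to the cut locus. Their generic local forms next to a target of codimension one were classified by Bonnard, Launay and Pelletier~\cite{blp}; see also Ref.~\cite{brw} for trajectories tangent to the target. Global studies of non-linear oscillators have mostly taken an equilibrium as the target~\cite{leemarkus,james}, including the weak-force count of switchings for the pendulum~\cite{ovseevich}. A relative of the coexistence curve appears in noisy oscillators, where the line separating competing most probable paths spirals into the unstable focus and may branch~\cite{sdm}. In that problem, the cost is quadratic and the force is unbounded. To our knowledge, the dependence of the coexistence curve on the force bound has not been investigated.

We ask how far the coexistence curve extends, for analytic Liénard oscillators whose cycle and rest state are hyperbolic. First, we find the exact force bound at which it detaches from the cycle. This is a local computation, of the kind carried out in Ref.~\cite{blp}. Second, we determine how it shrinks to the rest state as $K\to0$. This is a global problem, since the connection time diverges. For a focus, the size is of order $K$. For a node with distinct eigenvalues, it follows a power law with a continuously varying exponent, except possibly near finitely many geometric sequences of bounds. For every node, we also find triple points in suitable windows of $K$.

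We first introduce the model and state the results. Afterwards, we explain their mechanism in the van der Pol oscillator. The proofs, which use no numerical input, are given in the Appendix.

\section{Model}

We consider the driven Liénard equation
\begin{equation}
\ddot x+\mu h(x)\dot x+V'(x)=F(t),\qquad |F(t)|\le K,
\end{equation}
with $\mu>0$. In terms of $\bm x=(x_1,x_2)=(x,\dot x)$ and the standard basis $\bm e_1,\bm e_2$, it reads
\begin{equation}
\dot{\bm x}=\bm f(\bm x)+F\bm e_2,\quad
\bm f=\begin{pmatrix}x_2\\-\mu h(x_1)x_2-V'(x_1)\end{pmatrix}.
\end{equation}
The undriven flow is denoted by $\Phi^t$. We make three assumptions throughout.

(i) The functions $h$ and $V$ are even and real analytic, $xV'(x)>0$ for $x\ne0$, and the conditions of Liénard's theorem hold~\cite{strogatz}. There is then a unique, stable limit cycle $\Gamma$. Its extreme points are $(\pm A,0)$ and its period is $\Pi$. We parametrise it by $\bm\gamma(\phi)=\Phi^\phi(A,0)$, with $\phi$ modulo $\Pi$, and we call $D$ its interior.

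(ii) The rest state is a hyperbolic repeller: $m\equiv-\mu h(0)>0$ and $\omega^2\equiv V''(0)>0$. The matrix $\Lambda=D\bm f(\bm 0)$ has eigenvalues
\begin{equation}
\lambda_\pm=\tfrac12\left(m\pm\sqrt{m^2-4\omega^2}\right),
\end{equation}
so the origin is a focus for $m<2\omega$ and a node for $m\ge2\omega$. Every other undriven orbit in $D$ runs from the origin to $\Gamma$.

(iii) The cycle is hyperbolic, i.e.~its relaxation rate $\lambda\equiv\Pi^{-1}\oint_\Gamma\mu h\,dt$ is positive.

Let $T(\bm x)$ be the minimum time needed to reach $\Gamma$ from $\bm x\in\overline D$. We define the coexistence curve and its size by
\begin{subequations}
\begin{align}
B_c&=\{\bm x\in D:\text{the optimal force is not unique}\},\\
L(K)&=\sup\{|\bm x|:\bm x\in B_c\}.
\end{align}
\end{subequations}
We keep the name given in Ref.~\cite{source}, although we neither assume nor prove that this set is a curve. The symmetry $(\bm x,F)\to(-\bm x,-F)$ implies that $B_c=-B_c$ and $\bm 0\in B_c$.

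No state reachable from $\bm x$ in time $T(\bm x)$ lies outside $\Gamma$. An optimal endpoint therefore maximises, among those states, a defining function of $\Gamma$ that increases outwards. PMP for this terminal cost~\cite{liberzon} shows that every optimal trajectory is a piece of an \emph{extremal} $\bm x_\phi(s)$, where $s$ is the remaining time and
\begin{equation}
\frac{d\bm x}{ds}=-\bm f-F\bm e_2,\quad
\frac{d\bm p}{ds}=(D\bm f)^T\bm p,\quad F=K\sgn p_2 .
\label{eq:pmp}
\end{equation}
Here, $\bm x_\phi(0)=\bm\gamma(\phi)$ and $\bm p(0)$ is the outward normal. At a zero of $p_2$, one has $dp_2/ds=p_1\ne0$ whatever the force. Hence, the \emph{landing phase} $\phi$ determines the extremal, which depends continuously on it. We say that the extremal is optimal at $s$ if $\bm x_\phi(s)\in\overline D$ and $T(\bm x_\phi(s))=s$. It is then optimal at all smaller $s$. The closed curve $\phi\mapsto\bm x_\phi(s)$ is the \emph{front} at time $s$.

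\section{Main results}

The following results hold under assumptions (i)--(iii). The letters $c$ and $C$ stand for positive constants that depend on the oscillator but not on $K$.
\begin{enumerate}
\item\label{r1} Let $g=V'(A)$. The coexistence curve can accumulate on $\Gamma$ only at the extreme points. For $K<g/2$, it lies at a positive distance from $\Gamma$. For $K>g/2$, it meets every line $x_1=A-\varepsilon$ with $\varepsilon>0$ small. Its points near $(A,0)$ then have $x_2>0$ and, at fixed $K$,
\begin{equation}
A-x_1=\frac{g^2+4K^2}{2g^3}\,x_2^2+O(x_2^3).
\label{eq:parabola}
\end{equation}
Moreover, for $K>g/2$ no optimal trajectory from $D$ lands at an extreme point.

\item\label{r2} If the origin is a focus, then for all small $K$
\begin{equation}
cK\le L(K)\le CK .
\end{equation}

\item\label{r3} If the origin is a node, define
\begin{equation}
\nu=\frac{\lambda_-}{2\lambda_+-\lambda_-}
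\label{eq:nu}
\end{equation}
and the two scales
\begin{subequations}
\begin{align}
\ell&=K^{\nu},&\ell_0&=K^{\lambda_-/\lambda_+}&&(m>2\omega),\\
\ell&=K\ln^4K,&\ell_0&=K\ln^2K&&(m=2\omega).
\end{align}
\end{subequations}
For all small $K$,
\begin{equation}
c\,\ell_0\le L(K)\le C\ell ,
\label{eq:node}
\end{equation}
so that $L(K)/K\to\infty$. The upper bound is sharp. There is a finite, possibly empty, subset $\mathcal E$ of the circle $\mathbb R/\lambda\Pi\mathbb Z$ such that, for every $\varepsilon>0$ and some $c_\varepsilon>0$,
\begin{equation}
L(K)\ge c_\varepsilon\,\ell
\label{eq:sharp}
\end{equation}
for all small $K$ with $\operatorname{dist}(\ln K,\mathcal E)\ge\varepsilon$.

\item\label{r4} If the origin is a node, there is a non-empty open arc of the same circle such that, for all small $K$ with $\ln K$ in this arc, some point of $D$ has at least three different optimal protocols.
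\end{enumerate}

\section{The van der Pol oscillator}

We now take $h(x)=x^2-1$ and $V(x)=x^2/2$, so that $m=\mu$, $\omega=1$ and $g=A$. Our assumptions hold for every $\mu>0$. In particular, (iii) follows from a classical identity: $w=x_1^2+x_2^2-1$ obeys $\dot w+2\mu hw=2\mu h^2$ on $\Gamma$, which has no periodic solution if $\lambda=0$.

The discussion in this section is meant to guide the reader through the proofs. An extremal switches where the front has a vertical tangent, and the switching lowers the radius of curvature of a convex front by $2K$. If this radius is smaller than $2K$, the front folds and neighbouring extremals cross. The link between such folds and the loss of optimality is well known~\cite{noble}. The task is to find where they first occur.

\subsection{Contact with the limit cycle}

The initial front is $\Gamma$, whose radius of curvature at the extreme points is $g$. This explains the threshold in result~\ref{r1}, which here is $K=A/2$ for every damping. For $\mu=0.1$, one has $A\simeq2$. The two interior examples of Ref.~\cite{source}, $K=2$ and $K=0.5$, thus lie on opposite sides of the threshold.

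The trajectories that land at the extreme points are called critical in Ref.~\cite{source}, where they organise the count of bangs. Result~\ref{r1} restricts this role: inside the cycle, no critical trajectory is optimal once $K>A/2$.

\subsection{Weak forces}

For small $K$, the front peels off the cycle and is carried inwards almost passively. Near a focus, it contracts at the same rate in all directions, and it only folds when its diameter is of order $K$.

Near a node with distinct eigenvalues, the front becomes a needle. After a time $\tau$, its length is of order $e^{-\lambda_-\tau}$ and its width is of order $e^{-\lambda_+\tau}$. The radius of curvature at a tip is of the order of the squared width over the length, $e^{-(2\lambda_+-\lambda_-)\tau}$. It reaches $2K$ while the needle still has a length of order $K^\nu$. Equation~\eqref{eq:nu} gives
\begin{equation}
\nu=\frac{\mu-\sqrt{\mu^2-4}}{\mu+3\sqrt{\mu^2-4}},\qquad\mu>2 .
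\end{equation}
This exponent falls quickly. It equals $1/7$ at $\mu=5/2$ and $1/17$ at $\mu=10/3$, and it behaves as $1/(2\mu^2)$ for large $\mu$.

The shape of the needle depends periodically on $\ln K$. The set $\mathcal E$ collects the values, if any, at which its outermost tip has zero curvature. For a whole interval of values, the needle has at least two tips at each end, and this produces the triple points of result~\ref{r4}.

\section{Conclusions}

We have determined how far the non-uniqueness of the fastest synchronisation extends inside the cycle, for Liénard oscillators obeying (i)--(iii). The coexistence curve detaches from the cycle at $K=V'(A)/2$. At weak force, its size is governed by the eigenvalues of the rest state. In the van der Pol oscillator, this leads to a transition at $\mu=2$, although the cycle undergoes no bifurcation there.

We have not treated the borderline $K=V'(A)/2$. Nor have we decided whether $\mathcal E$ is empty for the van der Pol oscillator; near its points, only Eq.~\eqref{eq:node} is proved. The full branching structure of $B_c$ also remains to be described.

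\appendix

\section{Derivation of results \ref{r1}--\ref{r4}}

Below, vector fields act on functions as directional derivatives, and $\partial_1,\partial_2$ are the Cartesian partial derivatives.

\subsection{Landing phases}

From any point of $\Gamma$, the exterior can be entered in an arbitrarily short time: drift off the $x_1$-axis if necessary, and apply $F=K\sgn x_2$. The same force works for nearby points. Since all undriven orbits except the origin approach $\Gamma$, and a push dislodges the origin, $T$ is finite. Appending this manoeuvre to a given protocol shows that $T$ is upper semicontinuous on $\overline D$. Filippov's compactness theorem~\cite{liberzon} gives lower semicontinuity and the existence of optimal forces.

Consequently, the set of pairs $(\bm x,\phi)$ with $\bm x=\bm x_\phi(T(\bm x))$ is compact. The optimal landing phase is thus a continuous function on $\overline D\setminus B_c$. Suppose that $r>L(K)$ and that the disc $|\bm x|\le r$ lies in $D$. The landing phase has degree one on $\Gamma$, and hence on the circle $|\bm x|=r$, where it must take all values. We obtain the following property.

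\smallskip
(P) \emph{For such $r$, every extremal is optimal at some $s$ with $|\bm x_\phi(s)|=r$.}

\subsection{Result 1: the threshold}

Here, $K$ is fixed. Let points of $B_c$ tend to $\bm\gamma(\phi_0)$. Their connection times tend to zero and their landing phases tend to $\phi_0$. If $\bm\gamma(\phi_0)$ is not an extreme point, then $p_2(0)\neq0$. The competing protocols would be the same constant force, a contradiction. By symmetry, it remains to consider small $\phi$ and $s$.

We have $\bm\gamma(\phi)=(A-g\phi^2/2+O(\phi^3),-g\phi+O(\phi^2))$. With the outward normal $(V'+\mu hx_2,x_2)$, Eq.~\eqref{eq:pmp} gives $p_2=g(s-\phi)+O(s^2+\phi^2)$ and $dp_2/ds>0$. For $\phi<0$, the force is $+K$. For $\phi\ge0$, it is $-K$ for $s<s_\phi$ and $+K$ for $s>s_\phi$, where $s_\phi=\phi+O(\phi^2)$ is smooth in $\phi$. Differentiating the composition of the two flows, we get
\begin{equation}
\partial_\phi x_{2}=\begin{cases}
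2K-g+o(1),&0<s_\phi<s,\\
-g+o(1),&\phi<0\text{ or }s_\phi>s,
\end{cases}
\end{equation}
as $(\phi,s)\to(0,0)$. For $K<g/2$, $x_2$ is strictly monotone along this part of the front. No two of these extremals meet at equal times, so $B_c$ stays away from $\Gamma$.

Let now $K>g/2$, and put $E=g(x_1-A)+x_2^2/2$. Near $(A,0)$, the cycle has an equation $E=O(x_2^3)$, and $E$ increases outwards. Take an extremal with $\phi\ge0$, and a small $s>0$ with $s\ge s_\phi$. Starting from $\bm x_\phi(s)$, change the duration of the last bang from $s_\phi$ to $s'\in[0,s]$, keeping the total time. The new endpoint is
\begin{align*}
x_1&=A-g\phi^2/2-K(s'^2-\phi^2)+O(s^3),\\
x_2&=-g\phi-2K(s'-\phi)+O(s^2),
\end{align*}
and therefore
\begin{equation}
E=K(2K-g)(s'-\phi)^2+O(s^3).
\end{equation}
Either $s'=0$ or $s'=s$ has $|s'-\phi|\ge s/2$. That endpoint lies outside $\Gamma$, so the extremal is not optimal at $s$. In particular, $\phi=0$ is never an optimal landing phase from $D$.

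Along the chord $x_1=A-\varepsilon$ of $\overline D$, all optimal landing phases are small, and they have opposite signs at its two ends. If the chord missed $B_c$, continuity would produce a landing at $\phi=0$. Hence, the chord meets $B_c$.

Finally, take $\bm x\in B_c$ near $(A,0)$, with $T(\bm x)=s$. By the above, its optimal forces are the constants $+K$ and $-K$. They land with velocities of opposite signs, so $x_2=O(s)$ and $A-x_1=O(s^2)$. Integration of $\dot E=Fx_2+O(s^2)$ along both trajectories yields
\begin{equation}
E(\bm x)\pm K\left(x_2s-gs^2/2\right)+K^2s^2/2=O(s^3).
\end{equation}
Thus, $x_2=gs/2+O(s^2)$ and $E(\bm x)=-K^2s^2/2+O(s^3)$. Eliminating $s$ gives Eq.~\eqref{eq:parabola}.

\subsection{The undriven flow}

We need two standard normal forms. First, a hyperbolic cycle of an analytic planar field has analytic phase-amplitude coordinates $(\theta,\psi)$ on a collar $|\psi|\le\psi_0$, in which $\dot\theta=1$ and $\dot\psi=-\lambda\psi$~\cite{cfl,gh}. We take $\theta(\bm\gamma(\phi))=\phi$ and $\psi>0$ in $D$. On $\Gamma$, $\nabla\psi$ is an inward normal. Hence, $I(\phi)\equiv\partial_2\psi(\bm\gamma(\phi))$ vanishes only at the two extreme points, and these zeros are simple. Define
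\begin{equation}
W(\phi)=\int_0^\infty e^{-\lambda s}|I(\phi-s)|\,ds,\quad W'+\lambda W=|I| .
\label{eq:W}
\end{equation}
This function is positive, periodic, of class $\mathcal C^1$, and analytic between the zeros of $I$.

Second, the Poincaré--Dulac theorem~\cite{arnold} gives analytic coordinates near the origin, tangent to the identity, in which $\bm f$ is linear. The only exception is one extra monomial when $\lambda_+/\lambda_-$ is an integer larger than one, which adds a term $O(\tau e^{-\lambda_+\tau})$ to the flow at time $-\tau$. For $\tau\ge0$, set
\begin{equation}
\rho(\tau)=\begin{cases}
e^{-m\tau/2},&m<2\omega,\\
(1+\tau)e^{-m\tau/2},&m=2\omega,\\
e^{-\lambda_-\tau},&m>2\omega,
\end{cases}
\end{equation}
which is the order of $\|e^{-\Lambda\tau}\|$, and $N(\tau)=e^{m\tau}\rho(\tau)$. Every compact subset of $D$ enters the normal chart in a bounded backward time. On such a set, $\Phi^{-\tau}$ and its spatial derivatives of any fixed order are therefore $O(\rho)$. By Liouville's formula, $\det D\Phi^{-\tau}=e^{-m\tau}j_\tau$, where $j_\tau$ converges with its derivatives to a positive function $j$. Cramer's rule then shows that the fields
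\begin{equation}
\bm E_i(\tau,\bm y)=[D\Phi^{-\tau}(\bm y)]^{-1}\bm e_i
\end{equation}
are $O(N)$ in $\mathcal C^2$ on compact subsets of $D$.

For a focus, the linearising chart extends along the flow to a diffeomorphism $\Theta:D\to\mathbb R^2$, with $\Theta\circ\Phi^t=e^{\Lambda t}\Theta$.

For a node, $e^{-\Lambda\tau}/\rho$ tends to a matrix of rank one, with range spanned by $(1,\lambda_-)$. Hence, the limit
\begin{equation}
u(\bm y)=\lim_{\tau\to\infty}\bm e_1\cdot\Phi^{-\tau}(\bm y)/\rho(\tau)
\label{eq:u}
\end{equation}
exists with all derivatives, uniformly on compact subsets of $D$. It is analytic, odd and not identically zero, and it obeys $\bm fu=\lambda_-u$. In particular, $\nabla u\ne\bm 0$ wherever $u\ne0$. Cramer's rule also gives, in the same sense,
\begin{equation}
\bm E_2/N\to\bm b\equiv j^{-1}(-\partial_2u,\partial_1u).
\label{eq:b}
\end{equation}

\subsection{Results 2 and 3: upper bounds}

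Let $\delta$ be a small constant, to be fixed below, and put
\begin{equation}
s_1=\lambda^{-1}\ln(\delta/K),\quad\tau=s-s_1,\quad\sigma=s_1\bmod\Pi .
\end{equation}
We remove the undriven motion, as in the variation formula of geometric control~\cite{as}, by setting $\bm y=\Phi^\tau(\bm x)$ and $\bm q=[D\Phi^{-\tau}(\bm y)]^T\bm p$. Equation~\eqref{eq:pmp} becomes
\begin{equation}
\frac{d\bm y}{d\tau}=-F\bm E_2,\quad
\frac{d\bm q}{d\tau}=F\nabla_{\bm y}Z,\quad Z\equiv\bm q\cdot\bm E_2=p_2 .
\label{eq:int}
\end{equation}
The first equation holds for any force. An extremal starts at $\tau=-s_1$ with $\bm y=\bm\gamma(\phi-\sigma)$ and, after normalisation, $\bm q=-\nabla\psi$.

For $\tau\le0$, we define $N=1/\rho=e^{-\lambda\tau}$. If $\bm y$ has coordinates $(\theta,\psi)$, then $\bm x$ has coordinates $(\theta-\tau,\psi/N)$, and
\begin{equation}
E_2^\theta=\partial_2\theta(\bm x),\quad E_2^\psi=N\partial_2\psi(\bm x),\quad p_\psi=Nq_\psi .
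\label{eq:collar}
\end{equation}
Write $\bm w=(\bm y,\bm q)$. We have the bounds
\begin{equation}
|\nabla_{\bm w}Z|+|\nabla^2_{\bm w}Z|\le CN,\qquad|\bm p|\ge c/\rho .
\label{eq:bounds}
\end{equation}
For $\tau\le0$, they follow from Eq.~\eqref{eq:collar} as long as $\bm w$ is close to its initial value, with constants independent of $\delta$. For $\tau\ge0$, they follow from the previous subsection as long as $\bm y$ stays in a fixed compact subset of $D$ and $|\bm q|$ stays between positive constants.

Consider now $\partial_\phi\bm w$. Between switchings, it changes at a rate of at most $CKN|\partial_\phi\bm w|$. A switching time has the derivative $-\nabla_{\bm w}Z\cdot\partial_\phi\bm w/\partial_\tau Z$ with respect to $\phi$, and there $|\partial_\tau Z|=|dp_2/ds|=|\bm p|$. Since the force jumps by $2K$, the jump of $\partial_\phi\bm w$ is at most
\begin{equation}
\frac{2K|\nabla_{\bm w}Z|^2}{|\bm p|}|\partial_\phi\bm w|\le CQ\,|\partial_\phi\bm w|,\quad Q\equiv KN^2\rho .
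\end{equation}
Note that $KN\le Q$ in all cases. The direction of $\bm p$ turns at a bounded rate and always crosses $p_2=0$ in the same sense, so the number of switchings per unit time is bounded. If a switching falls at an end of the time interval, $\bm w$ is locally a continuous selection of finitely many smooth functions of $\phi$, and our bounds apply to each of them. They are therefore Lipschitz bounds in $\phi$.

For $\tau\le0$, we have $Q=\delta e^{-\lambda s}$. Its integral and its sum over the switchings are $O(\delta)$. By Grönwall's inequality, $\bm w$ differs from its initial value by $O(\delta)$, both uniformly and in Lipschitz norm. We fix $\delta$ so small that Eq.~\eqref{eq:bounds} remains valid and
\begin{equation}
|\bm y_\phi(\tau)-\bm y_{\phi'}(\tau)|\ge c\operatorname{dist}(\phi,\phi')
\label{eq:inj}
\end{equation}
for $-s_1\le\tau\le0$.

Next, we locate the front at $\tau=0$. Since $E_2^\theta$ is bounded, $\theta(\bm x)=\phi-s+O(Ks)$. Since $q_\psi$ is close to $-1$, we have $F=-K\sgn E_2^\psi$ unless $E_2^\psi=O(1)$. Hence,
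\begin{equation*}
\frac{d\psi(\bm y)}{d\tau}=K|E_2^\psi|+O(K)=\delta e^{-\lambda s}|I(\phi-s)|+O(K).
\end{equation*}
It follows that $\bm x_\phi(s_1)$ lies within $O(Ks_1)$ of the point
\begin{equation}
\Sigma(\phi):\quad(\theta,\psi)=(\phi-\sigma,\delta W(\phi)).
\label{eq:Sigma}
\end{equation}
The closed curve $\Sigma$ is the zero set of $\chi=\delta W(\theta+\sigma)-\psi$, and it bounds a compact region $\Omega\subset D$. For a suitable $C$, the points of $\overline D$ in the collar satisfy
\begin{equation}
\chi(\bm x)>CKs_1\ \Longrightarrow\ T(\bm x)<s_1 .
\label{eq:outside}
\end{equation}
Indeed, the set on the left is connected and contains $\Gamma$, where $T=0$. It misses the front at time $s_1$, so it contains no point with $T=s_1$.

For $\tau\ge0$, $Q$ grows exponentially. Its integral and its sum over the switchings up to $\tau$ are $O(Q(\tau))$. We repeat the Grönwall argument in a compact subset of $D$ whose interior contains all the curves $\Sigma$. This extends Eq.~\eqref{eq:inj}, with a smaller $c$, up to the time $\tau_*$ at which $Q$ reaches a sufficiently small constant.

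In the three cases, $Q/K$ equals $e^{m\tau/2}$, $(1+\tau)^3e^{m\tau/2}$ and $e^{(2\lambda_+-\lambda_-)\tau}$. Thus, when $Q$ reaches any fixed constant, $\rho$ is of order $K$, $K\ln^4K$ and $K^\nu$, respectively.

By Eq.~\eqref{eq:inj}, every $\bm x\in B_c$ has $T(\bm x)>s_1+\tau_*$. Its optimal trajectories cross the front at time $s_1+\tau_*$, which lies within $C\rho(\tau_*)$ of the origin. Now, $\Lambda$ admits a positive definite quadratic form $\mathcal V$ with $\dot{\mathcal V}\ge c|\bm x|^2-CK|\bm x|$ near the origin, for every admissible force. Its small level ellipses cannot be entered from outside once their size exceeds a fixed multiple of $K$. Since $\rho(\tau_*)\ge cK$, we conclude that $|\bm x|\le C\rho(\tau_*)$. This proves the upper bounds.

It is enough to prove the remaining statements along a subsequence of any given sequence $K\to0$. We may thus assume that $\sigma$ converges, and limiting statements refer to its limit. We also use the first integral $\zeta=\theta+\lambda^{-1}\ln\psi$ of the undriven flow, with $\theta$ lifted to the real line. On $\Sigma$, it equals $S(\phi)-\sigma$, where
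\begin{equation}
S=\phi+\lambda^{-1}\ln(\delta W),\qquad S'=\frac{|I|}{\lambda W}.
\label{eq:S}
\end{equation}

\subsection{Result 2: lower bound}

Suppose that $L(K)/K\to0$ along a sequence, and choose $r=o(K)$ with $r>L(K)$. We show that $\Sigma$ would bound the image of a reachable set of the linearised system, and then that this is impossible.

A point with $|\bm x|\le r$ can be joined to the origin, in either direction, in any fixed time. A cubic polynomial $x(t)$ does so with a force $O(r)$. Hence, $T(\bm x)=T(\bm 0)+o(1)$, uniformly. Also, $T(\bm x)>s_1$, because the extremals stay in the collar for $s\le s_1$.

Any trajectory starting at such a point has $T\ge s_1$ during a time $T(\bm x)-s_1$. By Eq.~\eqref{eq:outside}, it stays meanwhile in a fixed compact subset of $D$. There, $\dot\Theta=\Lambda\Theta+F[\bm e_2+O(|\Theta|)]$. Variation of constants gives first $|\Theta|\le CKe^{mt/2}$, and then
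\begin{equation}
\Theta=Ke^{\Lambda t}\left[\int_0^te^{-\Lambda t'}\bm e_2\frac{F}{K}\,dt'+o(1)+O(Kt)\right].
\label{eq:voc}
\end{equation}
Let $t_K=T(\bm 0)-s_1$. For $F=K$, the integral tends to $\Lambda^{-1}\bm e_2\ne\bm 0$ while $\Theta$ stays bounded, so $Ke^{mt_K/2}\le C$. An optimal trajectory from the origin is close to $\Sigma$ at time $t_K$, so $Ke^{mt_K/2}\ge c$. Along a subsequence, $Ke^{\Lambda t_K}$ thus tends to an invertible matrix $M$ that commutes with $\Lambda$.

Consider the compact convex set
\begin{equation}
\mathcal R=\left\{\int_0^\infty e^{-\Lambda t}\bm e_2\,v(t)\,dt:\ |v|\le1\right\}.
\end{equation}
Equations~\eqref{eq:outside} and \eqref{eq:voc} give $M\mathcal R\subset\Theta(\Omega)$. Property (P) and Eq.~\eqref{eq:voc} give $\Theta(\Sigma)\subset M\mathcal R$. By convexity, $\Theta(\Omega)=M\mathcal R$. The diffeomorphism $M^{-1}\Theta$ therefore maps $\Sigma$ to $\partial\mathcal R$, and the undriven flow to the linear one.

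The boundary of $\mathcal R$ is found in the classical way~\cite{leemarkus}. For $\bm n(t)=e^{-\Lambda^Tt}\bm e_1$, the unique point of $\mathcal R$ that maximises the product with $\bm n(t)$ is
\begin{equation*}
\bm z(t)=\int_0^\infty e^{-\Lambda t'}\bm e_2\sgn n_2(t+t')\,dt' .
\end{equation*}
It obeys $\dot{\bm z}=\Lambda\bm z+\bm e_2\sgn t$ during half a turn of $\bm n$ on either side of $t=0$. Since $z_1$ is maximal at $t=0$, we have $\bm z(0)=(d,0)$ with $a\equiv\omega^2d\ge1$. If $a=1$, then $\bm z$ would be constant for half a turn, whereas it must change sign. Hence, $a>1$.

The two boundary arcs are $z_1=d-z_2^2/[2(a\mp1)]+O(z_2^3)$, for $\pm t>0$, and they are tangent to the linear flow at $(d,0)$. Up to a factor and an additive constant, a regular first integral of that flow is $z_1-d+z_2^2/(2a)$, plus terms that are $O(z_2^3)$ on these arcs. Its values there are
\begin{equation}
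\mp\frac{z_2^2}{2a(a\mp1)}+O(z_2^3).
\end{equation}
The two coefficients have different absolute values.

On the other hand, by Eq.~\eqref{eq:S}, the regular $\mathcal C^1$ curve $\Sigma$ is tangent to the flow only at the zeros $\phi_c$ of $I$. There, $S(\phi)-S(\phi_c)\sim c(\phi-\phi_c)|\phi-\phi_c|$. Since $z_2$ would be asymptotically proportional to $\phi-\phi_c$, the two coefficients would have equal absolute values. This contradiction completes the proof of result~\ref{r2}.

\subsection{Result 3: lower bounds}

\emph{Tips of the front.} Let $U(\phi,\sigma)=u(\Sigma(\phi))$. We call \emph{tip} a local maximum in $\phi$ with $U>0$ and $\partial_\phi^2U<0$.

The product $e^{-\lambda_-\theta}u$ is a first integral, and so an analytic function of $\zeta$. It takes both signs in every period. Where it is positive, we write it as $e^{\lambda_-G(\zeta)}$. Then $G$ is analytic on bounded intervals and tends to $-\infty$ at their ends. Where $U>0$, we have
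\begin{equation}
U=e^{\lambda_-(J-\sigma)},\qquad J=\phi+G(S(\phi)-\sigma).
\label{eq:J}
\end{equation}
At the zeros of $I$, the derivative $\partial_\phi J=1+G'S'$ equals one. Positive critical points of $U$ therefore avoid these zeros, and $J$ is analytic near them.

We claim that, in any compact subset of $\{U>0\}$, degenerate critical points occur for finitely many $\sigma$ only. Otherwise, by Puiseux's theorem, there is an analytic arc on which $\partial_\phi J=\partial_\phi^2J=0$ and $\sigma$ is not constant. Differentiating $\partial_\phi J=0$ along it gives $\partial_\sigma\partial_\phi J=-G''S'=0$, so $G''=0$. Then $\partial^2_\phi J=G''S'^2+G'S''=0$ gives $S''=0$. Both $G''$ and $S''$ have isolated zeros, because $G$ diverges at the ends of its intervals and $S'$ is positive between its zeros. Thus, $S(\phi)-\sigma$ and $\phi$ are constant on the arc, and so is $\sigma$. This proves the claim.

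Since $\max_\phi U\ge c$ for all $\sigma$, a tip exists for all but finitely many $\sigma$. The excluded values of $\ln\delta-\lambda\sigma$ form the set $\mathcal E$.

\smallskip
\emph{Lemma. Let $\phi_0$ be a tip for the limiting $\sigma$. There are a constant $Q_1$ and phases $\phi_K\to\phi_0$ such that, for small $K$, the extremal $\phi_K$ is not optimal at $\tau=\tau_1+1$, where $\tau_1>0$ is defined by $Q(\tau_1)=Q_1$.}
\smallskip

To prove it, let $\bm y_0=\Sigma(\phi_0)$. On $\Sigma$, $\bm b\chi$ is a non-vanishing multiple of $\partial_\phi U$, so it changes sign at $\bm y_0$. Use $\phi=\theta+\sigma$ and $\chi$ as local coordinates, and write $u=U+k\chi$. Applying $\bm f$ at $\bm y_0$ and using Eq.~\eqref{eq:W}, we get $\lambda_-u=k\delta|I|$, so $k>0$. Applying $\bm b$ twice and using $\bm bu=0$, we get
\begin{equation}
\kappa\equiv\bm b(\bm b\chi)(\bm y_0)=-k^{-1}(\bm b\phi)^2\,\partial_\phi^2U>0 .
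\end{equation}

Fix any $Q_1$, and evaluate $N$, $\rho$ and $\bm E_i$ at $\tau_1$. For a node, $N\rho\to\infty$, and hence $KN\to0$. Let $\Psi_\phi$ be the flow of the first equation in~\eqref{eq:int} from $\tau_1$ down to $0$, with the force of the extremal $\phi$ regarded as a given function of time. Near $\Sigma$, it differs from the identity by $O(KN)=o(1)$ in $\mathcal C^2$. Define
\begin{equation}
\Xi_\phi=\chi\circ\Psi_\phi\circ\Phi^{\tau_1}.
\end{equation}
This is the value of $\chi$ to which that force leads at $\tau=0$, as a function of the state at $\tau_1$. The map $\Phi^{\tau_1}$ carries $\partial_i$ to $\bm E_i$. By Eq.~\eqref{eq:b}, at states whose image $\bm y$ is near $\bm y_0$,
\begin{subequations}\label{eq:Xi}
\begin{align}
\partial_2\Xi_\phi&=N[\bm b\chi(\bm y)+o(1)],\\
\partial_2^2\Xi_\phi&=N^2[\bm b(\bm b\chi)(\bm y)+o(1)],\\
|\partial_i\partial_j\Xi_\phi|&\le CN^2 .
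\end{align}
\end{subequations}
Here and below, the constants do not depend on $Q_1$.

The force depends continuously on $\phi$ in $L^1$. The intermediate value theorem thus gives $\phi_K\to\phi_0$ such that $\Xi\equiv\Xi_{\phi_K}$ has $\partial_2\Xi=0$ at $\bm x_*=\bm x_{\phi_K}(s_1+\tau_1)$. At the image of this point, the bounded vector $\nabla(\chi\circ\Psi_{\phi_K})$ is orthogonal to $\bm E_2$. Therefore,
\begin{equation}
|\partial_1\Xi(\bm x_*)|\le C\frac{|\det(\bm E_1,\bm E_2)|}{|\bm E_2|}\le\frac{Ce^{m\tau_1}}{N}=\frac C\rho .
\label{eq:d1}
\end{equation}

Start on the extremal at $\tau_1+\eta$, where $\eta<1$ is a small constant. On $[\tau_1,\tau_1+\eta]$, replace its force by $+K$ or $-K$, choosing the sign so that the impulse changes by at least $K\eta$ in absolute value. The state at $\tau_1$ becomes $\bm x_*+\bm\Delta$, with
\begin{equation*}
|\Delta_1|\le CK\eta^2,\qquad K\eta/2\le|\Delta_2|\le3K\eta .
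\end{equation*}
The segment between the two states has an image of length $O(KN)=o(1)$ under $\Phi^{\tau_1}$. We may thus use Eqs.~\eqref{eq:Xi} and \eqref{eq:d1} in Taylor's formula. For $\eta$ small, independently of $Q_1$,
\begin{align}
\Xi(\bm x_*+\bm\Delta)-\Xi(\bm x_*)&\ge\frac{\kappa}{32}N^2K^2\eta^2-\frac{CK\eta^2}{\rho}\nonumber\\
&=\frac{K\eta^2}{\rho}\left(\frac{\kappa Q_1}{32}-C\right).
\end{align}
Choose $Q_1$ so that the bracket is positive. We have $\Xi(\bm x_*)=O(Ks_1)$ and $\rho s_1\to0$. By Eq.~\eqref{eq:outside}, the modified trajectory has $T<s_1$ at $\tau=0$, when the extremal still needs a time $s_1$. The lemma follows.

\smallskip
\emph{The sharp bound.} Under the condition on $\ln K$ in result~\ref{r3}, the limiting $\sigma$ has a tip. Along the extremal $\phi_K$, $\bm y$ stays close to $\bm y_0$ for $0\le\tau\le\tau_1+1$. Since $u(\bm y_0)>0$, Eq.~\eqref{eq:u} gives $|\bm x|\ge c\rho(\tau_1)$ on this interval. The same holds for $\tau\le0$, when $\bm x$ is in the collar. The extremal thus ceases to be optimal before it meets any smaller circle. Property (P) gives $L(K)\ge c\rho(\tau_1)$, which is Eq.~\eqref{eq:sharp}.

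\smallskip
\emph{The bound for all $K$.} Let $\phi_0$ be a global maximum of $U$, degenerate or not. Define $\tau_2>0$ by $KN(\tau_2)=\varepsilon_0$, so that $\rho(\tau_2)$ is of order $\ell_0$. For a small constant $\varepsilon_0$, the extremal $\phi_0$ has $u(\bm y)\ge c$ for $0\le\tau\le\tau_2$. As before, $|\bm x|\ge c\rho(\tau_2)$ up to $\tau_2$.

If $L(K)/\ell_0\to0$, property (P) makes this extremal optimal at $\tau_2$. From its state at that time, apply all constant forces in $[-K,K]$ until $\tau=0$. The endpoints have $T\ge s_1$. By Eqs.~\eqref{eq:b} and \eqref{eq:int}, any admissible force moves $\bm y$ along the flow of $\bm b$ for a time $\int_0^{\tau_2}FN\,d\tau$, up to $o(1)$. Along a subsequence, the endpoints thus fill in the limit a non-trivial arc on which $u=\max_\phi U$. By Eq.~\eqref{eq:outside}, this arc lies in $\Omega$.

Since $u$ has no positive critical value, its maximum over $\Omega$ is attained only on $\Sigma$. Hence, $U$ is constant on an interval of phases and, by analyticity, up to a zero of $I$. This contradicts $\partial_\phi J=1$ there, and Eq.~\eqref{eq:node} is proved.

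\subsection{Result 4: triple points}

We first find values of $\sigma$ with two tips. Let $(\zeta_-,\zeta_+)$ be an interval of definition of $G$, and let $\phi_c$ be a zero of $I$. Take $\sigma$ such that $S(\phi_c)-\sigma$ is slightly below $\zeta_+$. Since $S$ is increasing, Eq.~\eqref{eq:J} defines $J$ on an interval containing $\phi_c$, and $J\to-\infty$ at both ends.

As $\partial_\phi J(\phi_c)=1$, there is a local maximum to the right of $\phi_c$. When $S(\phi_c)-\sigma\to\zeta_+$, we have $J(\phi_c)\to-\infty$, while $J$ stays bounded at the phase with $\zeta=(\zeta_-+\zeta_+)/2$. There is thus another local maximum to the left of $\phi_c$. This holds for an interval of values of $\sigma$, of which only countably many have degenerate positive critical points. Non-degenerate maxima persist, so there is a closed interval of $\sigma$ with two tips $\phi_1$ and $\phi_2$. Its interior defines the arc in result~\ref{r4}.

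By symmetry, $\bm x_{\phi+\Pi/2}=-\bm x_\phi$, and so $U<0$ at $\phi_1+\Pi/2$. The lemma and this symmetry provide three phases with the distinct limits $\phi_1$, $\phi_2$ and $\phi_1+\Pi/2$. Their extremals are not optimal at $\tau_1+1$, where we take the larger of the two constants $Q_1$. They cut $\Gamma$ into three closed arcs $\Gamma_i$.

Let $D_i$ be the set of points of $\overline D$ with an optimal trajectory landing on $\Gamma_i$. These sets are closed, they cover $\overline D$, and $\Gamma_i\subset D_i$. We use Sperner's covering lemma~\cite{sperner} in the following form: three closed sets that cover a triangle, each containing a different side, have a common point. Let $\bm x$ belong to all the $D_i$. It is not on $\Gamma$, since the three arcs have no common point.

Suppose that $\bm x$ has at most two optimal landing phases. One of them lies on two arcs, so it is a cutting phase. This forces $T(\bm x)<s_1+\tau_1+1$. The other lies on the third arc, at a distance at least $c$ from the first. However, two such extremals cannot meet at a common time $\tau\le\tau_1+1$. Equation~\eqref{eq:inj} keeps their $\bm y$ a fixed distance apart for $\tau\le0$, and afterwards each $\bm y$ moves by $O(KN(\tau_1))=o(1)$. Hence, $\bm x$ has at least three optimal protocols.

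\end{document}
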